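\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
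\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\Pmin}{P_{\min}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\emse}{\mathrm{EMSE}}
\newcommand{\ezzb}{\mathrm{EZZB}_w}
\newcommand{\crbsw}{\mathrm{CRBS}_w}

\begin{document}

\title{A Short Proof of the Fundamental Limits\\ in Multi-image Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How accurately can noisy, shifted copies of an unknown image be aligned, and when do more copies help? Aguerrebere, Delbracio, Bartesaghi and Sapiro answered these questions with Cram\'er-Rao bounds and with a two-term Ziv-Zakai bound that predicts the signal-to-noise ratio (SNR) at which alignment breaks down. We give a short proof of these bounds. At each frequency, two candidate alignments are replaced by their sum and their difference, which turns the choice between them into the detection of a sign in Gaussian noise. The Fisher information and the exact probability of error can then be read off, and each term of the Ziv-Zakai bound comes from a tangent line to a concave function. The argument uses no covariance inverse, determinant or large-sample approximation. It holds for every image size, number of images and SNR. The boundary factors that the original derivation rounds to one are kept explicit, and we show that they cannot simply be omitted.
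\end{abstract}

\section{Introduction}

Burst photography, super-resolution and electron microscopy all combine several exposures of one scene, and all must first estimate the motion between them. When the exposures are very noisy, it is important to know whether a poor alignment is the fault of the algorithm or of the data. Lower bounds on the estimation error serve this purpose, and they have been used to benchmark the main alignment methods~\cite{guide}.

Two families of bounds are relevant. The Cram\'er-Rao bound (CRB) describes small errors. Robinson and Milanfar computed it for pairwise registration~\cite{rm04} and for super-resolution~\cite{rm06}, and Hahn and Tretter for the delays of a Gaussian signal across a sensor array~\cite{hahn}. The bound of Ziv and Zakai~\cite{zz,czz,bellini} and its extension to vector parameters (EZZB)~\cite{bell97} also account for large errors, by comparing estimation with binary detection. Weiss and Weinstein used this approach to explain the threshold effect in time delay estimation with two receivers~\cite{ww83,ww84}. Related two-term bounds are known in direction finding~\cite{bell96,zhang,mohajer}.

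Aguerrebere \emph{et al.}~\cite{adbs} treated $K+1$ translated images.\footnote{Our comparisons refer to the February 2016 arXiv version of~\cite{adbs}.} They obtained three CRBs and a closed-form EZZB for flat spectrum images, denoted $\ezzb$. We regard the latter as their main result, since it is the one that covers the whole SNR range. Its derivation, the only one we know, has several stages. The covariance matrices are inverted, the Chernoff function is computed from determinants and differentiated twice, and the probability of error is replaced by a Gaussian approximation. Sums over frequencies are then replaced by integrals, which are expanded for small offsets and evaluated for large ones. The stochastic CRB takes a separate trace computation.

In this work, one scalar regression replaces the matrix computations, and a single rule (Lemma~\ref{lem}) replaces the approximations. The rule states that every straight line above a certain concave function gives a lower bound on the probability of error. For shifts uniformly distributed over a range $D$, we obtain
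\[
\emse_1\ \ge\ \Big(1-\frac{K+3}{D}\Big)\,\ezzb
\]
for the expected squared error of any estimator of one shift component. Theorem~\ref{thm} gives a sharper form. The derivation in~\cite{adbs} also produces factors $1-O(K/D)$, which it sets to one in its last step. Our theorem implies the inequality reached there before that step. After that step the inequality is only approximate, and read literally it fails at low SNR (Section~\ref{sec:comp}).

Several of our ingredients are classical in communication theory. Sums and differences are a standard device in noncoherent detection~\cite{stein}. The integral in Lemma~\ref{lem} has the form of the two-signal error probability of Hochwald and Marzetta~\cite{hm}. We obtain it by averaging Craig's formula~\cite{craig}, as in~\cite{simon}. Chernoff-type lower bounds for such tests go back to Pierce~\cite{pierce} and are used in direction finding, see~\cite{bell96} and~\cite[Eq.~(16)]{zhang}. The two families of test offsets and the point where we switch between them are those of~\cite{adbs}, which builds on~\cite{ww84}. Our contribution is to combine these ideas into a short argument without approximations.

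Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:det} and~\ref{sec:sto} state the bounds for deterministic and stochastic images, Section~\ref{sec:comp} compares them, and Section~\ref{sec:concl} concludes. The proof of the main theorem consists of Appendices~\ref{app:lem} and~\ref{app:ezzb}.

\section{Multi-image registration as an estimation problem}
\label{sec:model}

\begin{table}
\centering
\begin{tabular}{ll}
\toprule
$n=K+1$ & Number of images\\
$N_p=m_rm_c$ & Number of pixels\\
$\btau,\ \bdelta$ & Shifts and test offset, with $\btau_0=\bdelta_0=0$\\
$\bomega_l=[\omega_{l_x},\omega_{l_y}]^T$ & Spatial frequencies, $l=1,\dots,M$\\
$s_l$ & Ratio of signal to noise spectra at $\bomega_l$\\
$\CN(0,v)$ & Circular complex Gaussian law of variance $v$\\
$\Phi$ & Upper tail of the standard normal law\\
$(y)_+$ & $\max(y,0)$\\
\bottomrule
\end{tabular}
\caption{Main notation.}
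\label{tab}
\end{table}

\subsection{Image model}

We use the model of~\cite{adbs}, with the notation of Table~\ref{tab}. For $K\ge1$, we observe $n=K+1$ images
\begin{equation}
z_j(\bx)=u(\bx-\btau_j)+w_j(\bx),\qquad j=0,\dots,K,
\label{eq:model}
\end{equation}
on a grid of $m_r\times m_c$ pixels. The $w_j$ are independent Gaussian noises and $\btau_0=0$. The unknown $\btau\in\mathbb{R}^{2K}$ stacks $\btau_1,\dots,\btau_K$. One-dimensional signals correspond to $m_r=1$.

Let $\mathcal{G}$ be the grid of the $N_p$ discrete Fourier frequencies in $(-\pi,\pi]^2$. The real image $u$ is band-limited, with frequencies in $\mathcal{G}\cap(-\pi,\pi)^2$, and is shifted by Fourier interpolation. A shift therefore multiplies each coefficient by $e^{-i\bomega\cdot\btau_j}$ and preserves the norm of the vector $\bu$ of samples. We let $\bomega_1,\dots,\bomega_M$ contain one member of each pair $\pm\bomega\ne0$ in $\mathcal{G}\cap(-\pi,\pi)^2$.

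\subsection{Performance evaluation}

For an estimator $\hat\btau$, put $\beps=\hat\btau-\btau$ and $\bR=\E[\beps\beps^T]$. For fixed $\btau$, we write $\mse=\frac1{2K}\tr\bR$. If $\btau$ is random and the expectation includes its prior, we write $\overline{\bR}$ and $\emse$ instead. The expected squared error of the first component $\tau_{1_x}$ is denoted $\emse_1$.

For the CRBs we use the standard information inequality, for estimators with locally bounded second moments. Let $\bS$ be the Fisher information on $\btau$. When $\bu$ is a nuisance parameter, this means the Schur complement: $\bdelta^T\bS\bdelta$ is the minimum of the Fisher quadratic form at $(\bv,\bdelta)$ over all image perturbations $\bv$. If $\bS$ is invertible, unbiased estimators satisfy $\bR\succeq\bS^{-1}$~\cite{kay}. Suppose instead that $\btau$ has a regular prior with Fisher information $\mathbf{J}_p$, and that the Fisher matrix of the data does not depend on $\btau$. Then $\overline{\bR}\succeq(\bS+\mathbf{J}_p)^{-1}$ for every estimator whose error, averaged over noise and prior, vanishes for all $\bu$~\cite{rockah}.

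Both image models lead to a sum over pairs of images. For a symmetric $2\times2$ matrix $\bH$ and $\bdelta_0=0$, expanding the products gives
\begin{equation}
\sum_{0\le j<k\le K}\!\!(\bdelta_j-\bdelta_k)^T\bH(\bdelta_j-\bdelta_k)=\bdelta^T(\bL\otimes\bH)\bdelta,
\label{eq:pairs}
\end{equation}
where $\one\in\mathbb{R}^K$ is the all-ones vector and
\begin{equation}
\bL=n\bI_K-\one\one^T,\qquad \bL^{-1}=\tfrac1n(\bI_K+\one\one^T).
\label{eq:L}
\end{equation}
In particular, $\bS=\bL\otimes\bH$ gives the bound $\mse\ge\frac1n\tr\bH^{-1}$.

\section{Performance bounds for a deterministic image}
\label{sec:det}

Here $\bu$ is fixed but unknown, and the noise is white with variance $\sigma^2$. Let $\bG=[\bu_x,\bu_y]$ hold the two derivatives of the image, and assume that $\bQ=\bG^T\bG$ is invertible.

\subsection{Cram\'er-Rao lower bound}

\begin{proposition}
\label{prop:det}
The information on the shifts is $\bS=\bL\otimes\bQ/(n\sigma^2)$. Hence unbiased estimators satisfy $\bR\succeq\sigma^2(\bI_K+\one\one^T)\otimes\bQ^{-1}$ and
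\begin{equation}
\mse\ge\sigma^2\tr\bQ^{-1}.
\label{eq:crbd}
\end{equation}
If $\bu$ is known, the bound on the MSE is half as large.
\end{proposition}

The proof is in Appendix~\ref{app:det}. As observed in~\cite{rm06,adbs}, the bound~\eqref{eq:crbd} is the same for every $K$.

\subsection{Bayesian Cram\'er-Rao lower bound}

Let the components of $\btau$ be independent, each having a regular prior with Fisher information $\lambda^{-2}$, such as the generalized Gaussian prior of~\cite{adbs}. Put $\bC_k=\big(\bQ/(k\sigma^2)+\lambda^{-2}\bI_2\big)^{-1}$. Under the condition on the mean error stated above, we have (see Appendix~\ref{app:det})
\begin{equation}
\overline{\bR}\succeq\bI_K\otimes\bC_1+\one\one^T\otimes\tfrac1K(\bC_n-\bC_1),
\label{eq:bcrb}
\end{equation}
and thus $\emse\ge\frac1{2K}\big((K-1)\tr\bC_1+\tr\bC_n\big)$.

\section{Performance bounds for a stochastic image}
\label{sec:sto}

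Now the image and the noises are independent, centered, stationary Gaussian fields, with spectra $S$ and $N>0$ and with independent coefficients at $\bomega_1,\dots,\bomega_M$. Put $s_l=S(\bomega_l)/N(\bomega_l)$. After division by $\sqrt{N(\bomega_l)}$, the data are
\begin{equation}
\tilde z_j(\bomega_l)=U_l\,e^{-i\bomega_l\cdot\btau_j}+\tilde w_{jl},
\label{eq:fourier}
\end{equation}
with independent $U_l\sim\CN(0,s_l)$ and $\tilde w_{jl}\sim\CN(0,1)$. The other Fourier coefficients are conjugates of these, or are independent of them with a law that does not involve $\btau$.

\subsection{Comparing two alignments}

Let $\Pmin(\bdelta)$ be the least probability of error in deciding between the equally likely hypotheses $\btau$ and $\btau+\bdelta$. Define
\begin{equation}
\gamma_l=\frac{s_l^2}{1+ns_l}\sum_{0\le j<k\le K}\sin^2\frac{\bomega_l\cdot(\bdelta_j-\bdelta_k)}{2}
\label{eq:gamma}
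\end{equation}
and the concave function
\begin{equation}
F(t)=\sum_{l=1}^M\log(1+t\gamma_l),\qquad t\ge0.
\end{equation}

\begin{lemma}
\label{lem}
For every $\btau$, the Kullback-Leibler divergence between the two hypotheses is $4\sum_l\gamma_l$, and
\begin{equation}
\Pmin(\bdelta)=\frac1\pi\int_0^{\pi/2}e^{-F(1/\sin^2\theta)}\dd\theta.
\label{eq:exact}
\end{equation}
If $F(t)\le y_0+y_1t$ for all $t\ge1$, with $y_1\ge0$, then
\begin{equation}
\Pmin(\bdelta)\ge e^{-y_0}\,\Phi\big(\sqrt{2y_1}\big).
\label{eq:line}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:lem}. Taking the tangent to $F$ at $t=1$ gives $\Pmin\ge e^{F'(1)-F(1)}\Phi(\sqrt{2F'(1)})$. This is the expression used as an approximation in the last appendix of~\cite{adbs}, which is therefore a true lower bound for every spectrum.

\subsection{Cram\'er-Rao lower bound}

The Fisher matrix is the Hessian of the divergence at $\bdelta=0$. By~\eqref{eq:gamma} and~\eqref{eq:pairs},
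\[
4\sum_l\gamma_l=\tfrac12\bdelta^T(\bL\otimes\bB)\bdelta+O(\|\bdelta\|^4),
\]
where
\begin{equation}
\bB=\begin{bmatrix}\rho_{xx}&\rho_{xy}\\ \rho_{xy}&\rho_{yy}\end{bmatrix}
=\sum_{l=1}^M\frac{2s_l^2}{1+ns_l}\,\bomega_l\bomega_l^T .
\end{equation}
This proves the following statement.

\begin{proposition}
The Fisher matrix is $\bL\otimes\bB$. If $\bB$ is invertible, unbiased estimators satisfy $\bR\succeq\bL^{-1}\otimes\bB^{-1}$ and
\begin{equation}
\mse\ge\frac1n\tr\bB^{-1}=\frac{\rho_{xx}+\rho_{yy}}{n(\rho_{xx}\rho_{yy}-\rho_{xy}^2)}.
\label{eq:crbs}
\end{equation}
\end{proposition}

If $\rho_{xy}=0$ and $\rho_{xx}=\rho_{yy}$, this is the bound $2/(n\rho_{xx})$ of~\cite{adbs}.\footnote{The general formula is misprinted there, with squares in the numerator. The closed form given there for natural images is an integral approximation of the sum $\rho_{xx}$, which we do not revisit.}

\smallskip
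\noindent\textbf{Flat spectrum images.} From now on $s_l=s>0$ for all $l$. The SNR of~\cite{adbs} is then $2\pi^2s/3$, and the constants used there are
\begin{gather}
\kappa_1=\frac{ns^2}{2(1+ns)},\quad
\kappa_2=\frac{Ks^2}{1+ns},\quad
c^2=\frac{\pi^2N_p\kappa_1}{12},\nonumber\\
a=-N_p\log\frac{1+\sqrt{1+\kappa_2}}{2},\quad
b=\frac{N_p}{2}\Big(1-\frac1{\sqrt{1+\kappa_2}}\Big).
\label{eq:const}
\end{gather}
Since $\sum_{|k|<m/2}k^2\le m^3/12$ for every positive integer $m$,
\begin{equation}
\sum_{l=1}^M\omega_{l_x}^2\le\frac{m_r}{2}\Big(\frac{2\pi}{m_c}\Big)^2\frac{m_c^3}{12}=\frac{\pi^2N_p}{6},
\label{eq:freq}
\end{equation}
and likewise for $\omega_{l_y}$. With $\tr\bB^{-1}\ge1/\rho_{xx}+1/\rho_{yy}$, the bound~\eqref{eq:crbs} gives
\begin{equation}
\mse\ge\crbsw:=\frac{6}{\pi^2N_p}\Big(\frac1s+\frac1{ns^2}\Big)=\frac1{4c^2}.
\label{eq:crbsw}
\end{equation}

\subsection{Extended Ziv-Zakai lower bound}

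Let $\btau$ be uniform on $[0,D]^{2K}$ and independent of the image and the noise. The bound of~\cite{adbs} is
\begin{equation}
\ezzb=\frac1{c^2}\int_0^{\sqrt{2b}}\!\!h\,e^{-\frac{9h^4}{20N_p}}\Phi(h)\dd h
+\frac{D^2}{6}e^{a+b}\Phi(\sqrt{2b}).
\label{eq:ezzb}
\end{equation}
The factor $e^{-9h^4/(20N_p)}$ turns out to be unnecessary. Put
\[
T_1=\frac1{c^2}\int_0^{\sqrt{2b}}\!h\,\Phi(h)\dd h,\qquad
T_2=\frac{D^2}{6}e^{a+b}\Phi(\sqrt{2b}),
\]
so that $T_1+T_2\ge\ezzb$, and define
\begin{align*}
f_1(h)&=\big(1-\tfrac hD\big)_+\big(1-\tfrac h{2D}\big)_+^{K-1}\,\Phi(ch),\\
f_2(h)&=\big(1-\tfrac{h+1}D\big)_+\,e^{a+b}\,\Phi(\sqrt{2b}).
\end{align*}

\begin{theorem}
\label{thm}
For all $K,m_r,m_c\ge1$ and $s,D>0$, every estimator satisfies
\begin{align}
\emse_1&\ge\int_0^\infty h\max\{f_1(h),f_2(h)\}\dd h\label{eq:main1}\\
&\ge\Big(1-\frac{K+1}{D\max(1,c)}\Big)T_1+\Big(1-\frac4D\Big)T_2.\label{eq:main2}
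\end{align}
In particular, $\emse_1\ge\big(1-\frac{K+3}{D}\big)\ezzb$.
\end{theorem}

The proof is in Appendix~\ref{app:ezzb}. In~\cite{adbs}, the formula~\eqref{eq:ezzb} is extracted from~\eqref{eq:main1} with the same $f_2$ and a smaller $f_1$. Thus~\eqref{eq:main1} implies the estimates made there on the way to~\eqref{eq:ezzb}, boundary factors included.

\smallskip
\noindent\textbf{Other bandwidths.} Suppose that the spectrum is flat on $(-W/2,W/2)$ and zero outside, and that this band spans an integer number $WN_p/2\pi$ of frequency bins. Measuring lengths in units of $2\pi/W$ pixels gives the model above, with $N_p$ and $D$ multiplied by $W/2\pi$. Hence the theorem also covers the one-dimensional band-limited signals of the last appendix of~\cite{adbs}.

\section{Comparison of the bounds}
\label{sec:comp}

\noindent\textbf{i) High SNR.} Keeping only $f_1$ in~\eqref{eq:main1}, and using~\eqref{eq:f1} and~\eqref{eq:moments} below, we find
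\[
\emse_1\ge\Big(1-\frac{K+1}{cD}\Big)\crbsw .
\]
The factor tends to one as $s$ or $N_p$ grows. The CRB thus extends to biased estimators in this limit. By~\eqref{eq:crbsw}, it depends appreciably on the number of images only when $ns$ is of order one or less.

\smallskip
\noindent\textbf{ii) Transition.} The thresholds of~\cite{adbs} are defined by $T_2=1/(4c^2)$ and by $T_2=D^2/24$. Theorem~\ref{thm} contains the same quantities, so it supports the same description of the transition zone.

\smallskip
\noindent\textbf{iii) Saturation.} As $s\to0$, we have $a,b\to0$ and $2b/c^2\to12K/(\pi^2n)$. Therefore
\[
\ezzb\longrightarrow\frac{D^2}{12}+\frac{3K}{\pi^2(K+1)}.
\]
The constant estimator $D/2$ has error exactly $D^2/12$. So for every $K$, $N_p$ and $D$, the uncorrected inequality $\emse_1\ge\ezzb$ is false when $s$ is small enough. Some correction such as that of Theorem~\ref{thm} is necessary, although it is negligible when $D\gg K$.

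\section{Conclusions}
\label{sec:concl}

For a Gaussian image, distinguishing two alignments amounts to detecting a sign, with one gain $\gamma_l$ per frequency. The quadratic part of these gains gives the Cram\'er-Rao bound, and two straight lines above $\sum_l\log(1+t\gamma_l)$ give the two terms of the Ziv-Zakai bound. Since Lemma~\ref{lem} holds for any spectrum, it may also help to locate the threshold for natural images. We have not addressed whether an estimator attains the bound in the transition zone.

\appendices

\section{Cram\'er-Rao bounds for a deterministic image}
\label{app:det}

Perturb $(\bu,\btau)$ in the direction $(\bv,\bdelta)$. To first order, the mean of image $j$ changes by a translate of $\bv-\bG\bdelta_j$. Translations preserve norms, so the Fisher quadratic form is
\[
\frac1{\sigma^2}\sum_{j=0}^K\|\bv-\bG\bdelta_j\|^2,
\]
whatever the value of $\btau$. It is smallest when $\bv$ is the average of the $n$ vectors $\bG\bdelta_j$, and its value is then $\frac1{n\sigma^2}\sum_{j<k}\|\bG(\bdelta_j-\bdelta_k)\|^2$. By~\eqref{eq:pairs}, $\bS=\bL\otimes\bQ/(n\sigma^2)$, and~\eqref{eq:L} gives the inverse. If $\bu$ is known, then $\bv=0$ and $\bS=\bI_K\otimes\bQ/\sigma^2$. This proves Proposition~\ref{prop:det}.

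The prior adds $\lambda^{-2}\bI_{2K}$ to $\bS$. With the orthogonal projection $\boldsymbol{\Pi}=\one\one^T/K$, we have $\bL=n(\bI_K-\boldsymbol{\Pi})+\boldsymbol{\Pi}$. Hence
\[
(\bS+\lambda^{-2}\bI_{2K})^{-1}=(\bI_K-\boldsymbol{\Pi})\otimes\bC_1+\boldsymbol{\Pi}\otimes\bC_n,
\]
which is~\eqref{eq:bcrb}. The form given in~\cite{adbs} follows from the identity
\[
\frac{\bC_n-\bC_1}{K}=\lambda^2\Big((n+1)\bI_2+\frac{\lambda^2}{\sigma^2}\bQ+\frac{n\sigma^2}{\lambda^2}\bQ^{-1}\Big)^{-1},
\]
which can be checked on each eigenvalue of $\bQ$.

\section{The probability of error}
\label{app:lem}

We prove Lemma~\ref{lem}.

\smallskip
\noindent\textbf{Sum and difference.} Fix a frequency and omit the index $l$. By~\eqref{eq:fourier}, the data vector in $\mathbb{C}^n$ is $U\bp$ or $U\bq$ plus white noise, where $p_j=e^{-i\bomega\cdot\btau_j}$ and $q_j=p_je^{-i\bomega\cdot\bdelta_j}$. Since $U$ is circular, multiplying $\bq$ by a phase does not change the law of the data. We may thus assume that $\bp^H\bq=r\ge0$, where $r=|\sum_je^{-i\bomega\cdot\bdelta_j}|$.

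Because $\|\bp\|^2=\|\bq\|^2=n$, the vectors $(\bp+\bq)/2$ and $(\bp-\bq)/2$ are now orthogonal. Their lengths $\alpha$ and $\beta$ satisfy $\alpha^2=(n+r)/2$ and $\beta^2=(n-r)/2$. Choose an orthonormal basis whose first two vectors point along them (if $\beta=0$, the second is arbitrary). The first two coordinates of the data are
\[
x=\alpha U+w',\qquad y=\pm\beta U+w'',
\]
where $w',w''$ are independent $\CN(0,1)$ noises and the sign is the hypothesis. The other coordinates are independent noise and can be discarded.

Regress $y$ on $x$. The coefficient is $\pm\alpha\beta s/(1+\alpha^2s)$. The explained variance and the residual variance are
\[
\frac{\alpha^2\beta^2s^2}{1+\alpha^2s}
\quad\text{and}\quad
1+\beta^2s-\frac{\alpha^2\beta^2s^2}{1+\alpha^2s}=\frac{1+ns}{1+\alpha^2s}.
\]
Their ratio is $\alpha^2\beta^2s^2/(1+ns)$. This equals $\gamma$, because
\[
\alpha^2\beta^2=\frac{n^2-r^2}{4}=\sum_{j<k}\sin^2\frac{\bomega\cdot(\bdelta_j-\bdelta_k)}2 .
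\]
After rescaling $x$ and $y$ at every frequency, the observations are therefore
\begin{equation}
X_l\quad\text{and}\quad Y_l=\pm\sqrt{\gamma_l}\,X_l+V_l,\qquad l=1,\dots,M,
\label{eq:sign}
\end{equation}
where all $X_l$ and $V_l$ are independent $\CN(0,1)$, and the sign is the same for all $l$.

\smallskip
\noindent\textbf{Detecting the sign.} The law of $X=(X_l)$ does not depend on the sign. Given $X$, we must detect the sign of a known vector of energy $\Gamma=\sum_l\gamma_l|X_l|^2$ in standard complex Gaussian noise. This problem has divergence $4\Gamma$ and least error probability $\Phi(\sqrt{2\Gamma})$. Averaging over $X$, the divergence is $4\sum_l\gamma_l$ and $\Pmin=\E\,\Phi(\sqrt{2\Gamma})$.

Craig's formula~\cite{craig} states that
\begin{equation}
\Phi(\sqrt{2y})=\frac1\pi\int_0^{\pi/2}e^{-y/\sin^2\theta}\dd\theta,\qquad y\ge0.
\label{eq:craig}
\end{equation}
(Both sides equal $1/2$ at zero and have derivative $-e^{-y}/(2\sqrt{\pi y})$, as the substitution $v=\cot\theta$ shows.) The $|X_l|^2$ are independent unit exponentials, so $\E\,e^{-t\Gamma}=e^{-F(t)}$. Setting $y=\Gamma$ in~\eqref{eq:craig} and averaging gives~\eqref{eq:exact}. Inserting $F(t)\le y_0+y_1t$ in~\eqref{eq:exact} and using~\eqref{eq:craig} again gives~\eqref{eq:line}.\hfill$\square$

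\section{Extended Ziv-Zakai bound for flat spectra}
\label{app:ezzb}

We prove Theorem~\ref{thm}.

\smallskip
\noindent\textbf{From estimation to detection.} We include the standard argument~\cite{czz,bell97}. Let $\epsilon=\hat\tau_{1_x}-\tau_{1_x}$ and $g(h)=\frac12\Pr(|\epsilon|\ge h/2)$. Then $g$ is non-increasing and $\emse_1=\int_0^\infty h\,g(h)\dd h$.

Take an offset $\bdelta$ with $\delta_{1_x}=h>0$. To decide between $\bphi$ and $\bphi+\bdelta$, compare $\hat\tau_{1_x}$ with $\varphi_{1_x}+h/2$. This test cannot beat the optimal one, so
\[
\Pr\nolimits_{\bphi}(\epsilon\ge h/2)+\Pr\nolimits_{\bphi+\bdelta}(\epsilon<-h/2)\ge2\Pmin(\bdelta).
\]
Integrate against the uniform density over those $\bphi$ for which both hypotheses lie in $[0,D]^{2K}$. We get
\begin{equation}
g(h)\ge\Pmin(\bdelta)\prod\big(1-|\delta|/D\big)_+ ,
\label{eq:zz}
\end{equation}
where the product is over the $2K$ components $\delta$ of $\bdelta$. We apply this to two families of horizontal offsets.

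\smallskip
\noindent\textbf{Small offsets.} Move image $1$ by $h$ and images $2,\dots,K$ by $h/2$. Then
\[
\sum_{j<k}\|\bdelta_j-\bdelta_k\|^2=h^2+2(K-1)\frac{h^2}{4}=\frac{nh^2}{2}.
\]
Using $\sin^2y\le y^2$ in~\eqref{eq:gamma}, we obtain $\gamma_l\le\kappa_1\omega_{l_x}^2h^2/4$. By~\eqref{eq:freq},
\[
F(t)\le t\sum_l\gamma_l\le\frac{c^2h^2}{2}\,t.
\]
Now~\eqref{eq:line} gives $\Pmin\ge\Phi(ch)$, and~\eqref{eq:zz} gives $g\ge f_1$.

\smallskip
\noindent\textbf{Large offsets.} Move only image $1$, by an integer $\nu\ge1$. Exactly $K$ pairs contribute to~\eqref{eq:gamma}, so $\gamma_l=\kappa_2\sin^2(\nu\omega_{l_x}/2)$. Put $\xi_\pm=(\sqrt{1+t\kappa_2}\pm1)/2$. Since $\xi_+-\xi_-=1$ and $4\xi_+\xi_-=t\kappa_2$,
\[
1+t\gamma_l=\big|\xi_+-\xi_-e^{i\nu\omega_{l_x}}\big|^2 .
\]
Split this square into one factor for $\bomega_l$ and one for $-\bomega_l$. Then add the factors for the remaining points of $\mathcal{G}$, each of which is at least $\xi_+-\xi_-=1$. As $\bomega$ runs over $\mathcal{G}$, the number $e^{i\nu\omega_x}$ takes each $d$-th root of unity $N_p/d$ times, where $d=m_c/\gcd(\nu,m_c)$. Hence
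\[
e^{F(t)}\le\prod_{\bomega\in\mathcal{G}}\big|\xi_+-\xi_-e^{i\nu\omega_x}\big|
=\big(\xi_+^d-\xi_-^d\big)^{N_p/d}\le\xi_+^{N_p}.
\]
The function $t\mapsto N_p\log\xi_+$ is concave. At $t=1$ it has value $-a$ and slope $b$, so
\[
F(t)\le-a+b(t-1).
\]
By~\eqref{eq:line}, $\Pmin\ge e^{a+b}\Phi(\sqrt{2b})$. For any $h>0$, take $\nu=\lceil h\rceil\le h+1$. Then~\eqref{eq:zz} gives $g(h)\ge g(\nu)\ge f_2(h)$. This proves~\eqref{eq:main1}.

\smallskip
\noindent\textbf{Closed form.} Let $h^*=\sqrt{2b}/c$. From $2b\le N_p\kappa_2/2\le N_p\kappa_1$ we get $h^{*2}\le12/\pi^2<4/3$. We use $f_1$ below $h^*$ and $f_2$ above it.

For all $h\ge0$,
\begin{equation}
f_1(h)\ge\Big(1-\frac{nh}{2D}\Big)\Phi(ch).
\label{eq:f1}
\end{equation}
For $h\le D$ this is the inequality $\prod(1-y_k)\ge1-\sum y_k$ for $y_k\in[0,1]$, and for $h>D$ the right side is negative. Therefore
\[
\int_0^{h^*}hf_1(h)\dd h\ge\Big(1-\frac{n\bar h}{2D}\Big)T_1,
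\]
where $\bar h$ is the mean of the density proportional to $h\Phi(ch)$ on $[0,h^*]$. We have $\bar h\le h^*<2$. Also, $\bar h$ is at most the corresponding mean on $[0,\infty)$, which is less than $2/c$ because
\begin{equation}
\int_0^\infty\! h\Phi(h)\dd h=\frac14,\quad
\int_0^\infty\! h^2\Phi(h)\dd h=\frac13\sqrt{\frac2\pi}<\frac12 .
\label{eq:moments}
\end{equation}
This gives the first term of~\eqref{eq:main2}.

For the second term there is nothing to prove if $D\le4$. If $D>4$, then
\begin{align*}
\int_{h^*}^{D-1}h\Big(1-\frac{h+1}{D}\Big)\dd h
&\ge\frac{(D-1)^3}{6D}-\frac{h^{*2}}{2}\\
&\ge\frac{D^2}{6}-\frac D2-\frac23\ \ge\ \frac{D^2}{6}\Big(1-\frac4D\Big).
\end{align*}
This proves~\eqref{eq:main2}. The last assertion of the theorem is trivial for $D\le K+3$. Otherwise it follows because both factors in~\eqref{eq:main2} are at least $1-(K+3)/D>0$ and $T_1+T_2\ge\ezzb$.\hfill$\square$

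\end{document}
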